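\documentclass[letterpaper,12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\title{The Approximation Ratio of $k$-Means++ Seeding\\ with Selective Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

Among the methods for choosing the centers of a nearest neighbor partition, one of the simplest and most widely used is \emph{$k$-means++ seeding}: draw $k$ data points one after another, each with probability proportional to its squared distance from those already drawn. The basic result is due to Arthur and Vassilvitskii~\cite{av}, who show that the expected cost is $O(\log k)$ times the optimum, and that this order is attained.

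In practice one often draws a pool of $\kappa \geq 2$ candidates at each step and keeps the one that some heuristic prefers. This is \emph{selective sampling}. The usual heuristic, suggested already in \cite{av}, greedily keeps the candidate that lowers the cost the most. Bhattacharya et al.~\cite{bers} show that it can do worse than taking a single candidate. Grunau, \"Oz\"udo\u{g}ru, Rozho\v{n} and T\v{e}tek~\cite{gort} prove that its approximation ratio is $O(\kappa^3 \log^3 k)$, and give a nearly matching lower bound.

A user may well prefer candidates for some other reason, such as being cheap to label or far from the previous centers. What guarantee remains when the heuristic is arbitrary? Grunau et al.~\cite{gort} place the worst approximation ratio between
\begin{equation*}
  \Omega(k^{1-1/\kappa})
  \qquad\textrm{and}\qquad
  O(\kappa\, k^{2-1/\kappa} \log k)
  \textrm{.}
\end{equation*}
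They leave the gap open, tracing it to a game in which weighted items are removed one at a time: the question is how far a player with $\kappa$ choices can drive up the mean weight of the remaining items. To our knowledge these bounds have not been improved. For two candidates they read $\sqrt{k}$ and $k^{3/2}\log k$.

A related game arises when the sampling probabilities are perturbed by factors close to one. For that model \cite{bers} gives the ratio $O(\log^2 k)$, which Grunau, \"Oz\"udo\u{g}ru and Rozho\v{n}~\cite{gor} reduce to $O(\log k)$. Selection is a much stronger perturbation, since it can lower the probability of a region from $\rho$ to $\rho^\kappa$.

Joseph, Abu Bakr and Lugo~\cite{jal} study selective sampling for a different purpose, the convergence of nearest neighbor classifiers. Their method is to identify pools that leave the heuristic no choice, and to sum the probabilities of such pools along the run. A region must receive the sample if it contains every candidate, or if it contains one candidate while the others fall where the heuristic is lower. They need only know that the resulting sums diverge. We use the same two kinds of pools, and estimate the sums precisely.

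This paper closes the gap. For every fixed $\kappa$, the worst approximation ratio of $k$-means++ seeding with $\kappa$ candidates and an arbitrary heuristic is
\begin{equation}
  \label{eq:main}
  \Theta\bigl( k^{1-1/\kappa} (\log k)^{\kappa} \bigr)
  \textrm{.}
\end{equation}
Thus neither of the previous bounds is sharp. For two candidates the answer is $\sqrt{k}\log^2 k$, and for one it is the theorem of \cite{av}. The upper bound holds in any separable metric space and for any power $p \geq 1$ of the distance, so it also covers $k$-median. The lower bound holds in Euclidean space, with constant probability, for a heuristic that is just a fixed ranking of the points. We also solve the game: from $m$ items, the expected mean weight can be raised by a factor of order $(\log m)^{\kappa-1}$, and no more.

We describe the sampling process and the game in \S\ref{sec:prelim}. The two halves of \eqref{eq:main} are proved in \S\ref{sec:main}, as Theorems~\ref{thm:upper} and~\ref{thm:lower}. Some remaining questions are collected in \S\ref{sec:conc}.

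\section{Preliminaries}
\label{sec:prelim}

Fix $p \geq 1$. Let $X$ be a separable metric space with metric $d$, and let $\mu$ be a Borel probability measure on $X$ with finite $p$th moment. For a Borel set $A$ and a finite nonempty set $Z$, put
\begin{equation*}
  \cost(A,Z) = \int_A d(x,Z)^p \, d\mu(x)
  \qquad\textrm{and}\qquad
  \OPT = \inf_{1 \leq |Z| \leq k} \cost(X,Z)
  \textrm{.}
\end{equation*}
The $k$-means problem is the case in which $p=2$, the space is Euclidean, and $\mu$ is uniform on a finite data set.

We choose \emph{samples} $z_1,\ldots,z_k$, writing $Z_n = \{z_1,\ldots,z_n\}$. Step $n$ runs as follows:
\begin{enumerate}
\item Let $\nu_1 = \mu$, and for $n \geq 2$ let $\nu_n(A) = \cost(A,Z_{n-1})/\cost(X,Z_{n-1})$.
\item Draw a \emph{pool} of $\kappa$ independent \emph{candidates} from $\nu_n$.
\item Let $z_n$ be one of the candidates.
\end{enumerate}
If the cost ever reaches zero, the process halts and $Z_k$ denotes the samples taken so far. A \emph{selection rule} is any measurable way of making the last choice. It may be randomized, and may depend on $\mu$, on the past and on the whole pool. A \emph{fixed ranking} is the special rule that maximizes a function $\Phi : X \to \mathbb{R}$ over the pool. The \emph{worst approximation ratio} is the supremum of $\E[\cost(X,Z_k)]/\OPT$ over all instances with $\OPT>0$ and all rules.

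A pool that lies entirely in $A$ forces $z_n \in A$. Applying this to $A$ and to its complement shows that, under any rule and conditionally on the past,
\begin{equation}
  \label{eq:forced}
  \nu_n(A)^\kappa
  \;\leq\; \Pr[z_n \in A]
  \;\leq\; 1 - (1-\nu_n(A))^\kappa
  \;\leq\; \kappa\, \nu_n(A)
  \textrm{.}
\end{equation}

We also need the standard fact that a candidate drawn from a cluster is, on average, a good center for it. The proof is included for completeness.

\begin{lem}[Arthur and Vassilvitskii~\cite{av}]
  \label{lem:av}
  For every Borel set $K$, every $c \in X$ and every step $n$,
  \begin{equation*}
    \int_K \cost(K, Z_{n-1} \cup \{z\}) \, d\nu_n(z)
    \leq 4^p \, \nu_n(K) \cost(K,\{c\})
    \textrm{.}
  \end{equation*}
\end{lem}

\begin{proof}
  We may assume that $\mu(K)>0$. Put $f(z) = \cost(K,\{z\})$. Integrating the inequality $d(x,z)^p \leq 2^{p-1}(d(x,c)^p + d(z,c)^p)$ gives
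  \begin{equation}
    \label{eq:av}
    \int_K f \, d\mu \leq 2^p \mu(K) \cost(K,\{c\})
    \textrm{,}
  \end{equation}
  which settles $n=1$. For $n \geq 2$ put $Z = Z_{n-1}$ and $v = \cost(K,Z)$. Averaging $d(z,Z)^p \leq 2^{p-1}(d(x,Z)^p + d(x,z)^p)$ over $x \in K$ gives $d(z,Z)^p \leq 2^{p-1}(v+f(z))/\mu(K)$. Since $\cost(K,Z\cup\{z\}) \leq \min(v,f(z))$, it follows that
  \begin{equation*}
    d(z,Z)^p \cost(K,Z \cup \{z\}) \leq 2^p v f(z)/\mu(K)
    \textrm{.}
  \end{equation*}
  Integrate over $z \in K$, apply \eqref{eq:av}, and divide by $\cost(X,Z)$.
\end{proof}

\subsection{Selection may raise the mean}
\label{sec:game}

The following \emph{removal game} is essentially that of \cite{gort}. It begins with $m$ items of nonnegative weight, and it is at \emph{level} $i$ when $i$ items remain. Each round has three parts:
\begin{enumerate}
\item The player may lower any of the weights, keeping them nonnegative, in a way that may be random and may depend on the past.
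\item Given everything so far, $\kappa$ candidates are drawn independently from the remaining items, with probabilities proportional to their weights.
\item The player removes one of the candidates. (If all weights are zero, any item is removed.)
\end{enumerate}
Let $M_i$ be the total weight on arrival at level $i$. As in \eqref{eq:forced}, a set that holds a fraction $\rho$ of the weight at a draw loses an item with probability between $\rho^\kappa$ and $\kappa\rho$.

The items will stand for optimal clusters that have yet to receive a sample. When $\kappa=1$, heavier items are likelier to go, so the mean weight $M_i/i$ does not increase in expectation. The analysis of ordinary $k$-means++ rests on this fact, which fails as soon as $\kappa=2$. Take two items of weights $1$ and $2$, and remove the lighter candidate. The heavy item goes with probability $4/9$, so the mean rises from $3/2$ to an expected $14/9$. Monotonicity of the total weight bounds the accumulated gain by a factor of $m$; our task is to find its true size.

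\section{Seeding under arbitrary heuristics}
\label{sec:main}

We treat the upper bound first and then the lower bound. In each case we begin with the removal game and then return to clustering.

\subsection{Upper bound}

\subsubsection{Exponential clocks}

Since the mean weight can rise, we follow a different quantity: the time that the items would need to disappear if there were no selection.

Fix an integer $r \geq 1$, and let $w$ be a vector of $i \geq r$ weights. Give each item $e$ an independent exponential clock of rate $w_e$; a clock of rate zero never rings. Let $T(w)$ be the expectation of the $r$th largest ringing time, that is, of the first time at which only $r-1$ clocks have yet to ring. Thus $T(w) = \infty$ iff at least $r$ weights are zero, and in that case we take $1/T(w)=0$. Write $w-e$ for the vector with item $e$ deleted, and put
\begin{equation*}
  h(i) = \sum_{l=r}^{i} \frac{1}{l}
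  \textrm{.}
\end{equation*}
Exponential clocks are used for $k$-means++ by Makarychev et al.~\cite{mrs}, and part (c) below is a special case of a comparison due to Pledger and Proschan~\cite{pp}.

\begin{lem}
  \label{lem:clocks}
  Let $w$ have $i \geq r$ entries and total weight $M$.
  \begin{enumerate}
  \item[(a)] Lowering a weight cannot decrease $T$. If $i>r$, then $T(w-e) \leq T(w)$.
  \item[(b)] If $i>r$ and $T(w)<\infty$, then $\sum_e w_e \, (T(w) - T(w-e)) = 1$.
  \item[(c)] $T(w) \geq i\,h(i)/M$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Realize the ringing times as $\xi_e/w_e$, with independent standard exponential variables $\xi_e$. Then (a) holds for every outcome.

  For the other parts we may assume that $T(w)<\infty$. If $i=r$, then $T(w) = 1/M$, which is (c). If $i>r$, conditioning on the first ring gives
  \begin{equation}
    \label{eq:first}
    T(w) = \frac{1}{M} + \sum_e \frac{w_e}{M} \, T(w-e)
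    \textrm{,}
  \end{equation}
  which is (b). By Jensen's inequality and the bound $\sum_e w_e^2 \geq M^2/i$,
  \begin{equation*}
    \sum_e \frac{w_e}{M} \cdot \frac{1}{M-w_e}
    \geq \frac{1}{M - \sum_e w_e^2/M}
    \geq \frac{i}{(i-1)M}
    \textrm{.}
  \end{equation*}
  So \eqref{eq:first} and induction on $i$ give $T(w) \geq (1 + i\,h(i-1))/M = i\,h(i)/M$.
\end{proof}

The next lemma says that a round with $\kappa$ candidates can do little to $1/T$.

\begin{lem}
  \label{lem:round}
  Suppose the game arrives at level $i>r$ with weights $w$, and let $w'$ be the weights on arrival at level $i-1$. Whatever the player does, conditionally on the past,
  \begin{equation*}
    \E\left[\frac{1}{T(w')}\right]
    \leq \left( 1 + \frac{\kappa}{(i-1)\,h(i-1)} \right) \frac{1}{T(w)}
    \textrm{.}
  \end{equation*}
\end{lem}

\begin{proof}
  Lowering weights cannot increase $1/T$, so we may condition on the first part of the round and take $w$ to be the weights at the draw. If $T(w)=\infty$, then $w'$ still has at least $r$ zero weights, and both sides vanish.

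  Otherwise, item $e$ is removed with probability at most $\kappa w_e/M$. By Lemma~\ref{lem:clocks}(a), no removal decreases $1/T$. Hence
  \begin{equation*}
    \E\left[\frac{1}{T(w')}\right] - \frac{1}{T(w)}
    \leq \frac{\kappa}{M} \sum_e \frac{w_e \, (T(w)-T(w-e))}{T(w)\,T(w-e)}
    \textrm{.}
  \end{equation*}
  By part (c), $T(w-e) \geq (i-1)h(i-1)/M$ for every $e$. By part (b), the numerators sum to one.
\end{proof}

\begin{thm}
  \label{thm:game-upper}
  Let $2 \leq q \leq k$ be integers, and put $\Gamma = 32\,\kappa\, q\, (\log_q k)^{\kappa-1}$. In any play of the removal game from $m \leq k$ items, and for every $1 \leq s \leq m$,
  \begin{equation*}
    \E\left[\frac{M_s}{s}\right] \leq \Gamma \, \frac{M_m}{m}
    \textrm{.}
  \end{equation*}
\end{thm}

\begin{proof}
  Take $r=4s$ and $L = qr$. If $m \leq L$, then $M_s/s \leq M_m/s \leq 4q\,M_m/m$, and we are done. Suppose that $m>L$, and let $w$ be the weights on arrival at level $L$. For $i \geq L$ we have
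  \begin{equation*}
    1 + \frac{\kappa}{i\,h(i)}
    \leq \left(1 + \frac{1}{i\,h(i-1)}\right)^{\kappa}
    = \left(\frac{h(i)}{h(i-1)}\right)^{\kappa}
    \textrm{.}
  \end{equation*}
  The factors in Lemma~\ref{lem:round} therefore telescope. Applying Lemma~\ref{lem:clocks}(c) to the initial weights, we obtain
  \begin{equation}
    \label{eq:telescope}
    \E\left[\frac{1}{T(w)}\right]
    \leq \left(\frac{h(m)}{h(L-1)}\right)^{\kappa} \frac{M_m}{m\,h(m)}
    \textrm{.}
  \end{equation}

  We now convert this into a bound on total weight. Call the $2s$ lightest items at level $L$ \emph{light}, and let $\theta$ be the largest of their weights. The other $L-2s$ clocks have rate at least $\theta$. Once all but $2s-1$ of these have rung, at most $r-1$ clocks are left in all. So if $\theta>0$,
  \begin{equation*}
    T(w) \leq \frac{1}{\theta} \sum_{l=2s}^{L-2s} \frac{1}{l}
    = \frac{1}{\theta} \sum_{l=4s}^{L} \frac{1}{l-2s}
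    \leq \frac{2h(L)}{\theta}
    \textrm{.}
  \end{equation*}
  Since $h(L) \leq 2h(L-1)$, in every case
  \begin{equation}
    \label{eq:theta}
    \theta \leq 4h(L-1)/T(w)
    \textrm{.}
  \end{equation}

  Between levels $L$ and $s$, at least $s$ light items must be removed. Charge each such removal the total weight $M'$ at that draw. As $M' \geq M_s$, the charges sum to at least $sM_s$. On the other hand, the light items weigh at most $2s\theta$ together, so a round with $M'>0$ removes one with probability at most $2\kappa s\theta/M'$. The expected charge of each round is thus at most $2\kappa s \theta$, and there are fewer than $L$ rounds. Hence $\E[M_s] \leq 2\kappa L\, \E[\theta]$. By \eqref{eq:telescope} and \eqref{eq:theta},
  \begin{equation*}
    \E[M_s] \leq 8 \kappa L \left(\frac{h(m)}{h(L-1)}\right)^{\kappa-1} \frac{M_m}{m}
    \textrm{.}
  \end{equation*}
  Finally, $L = 4qs$, $h(m) \leq \ln k$, and $h(L-1) \geq \ln(L/r) = \ln q$.
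\end{proof}

\subsubsection{Covered and uncovered clusters}

Fix any centers $c_1,\ldots,c_k \in X$, and let $\Delta$ be their cost. Partition $X$ into \emph{clusters} $K_1,\ldots,K_k$ according to the nearest center, breaking ties by index; some clusters may be empty. A cluster is \emph{covered} once it contains a sample. Let $B_e = \cost(K_e,Z_n)$ if $K_e$ is first covered at step $n$, and let $B_e=0$ if it is never covered. Costs only decrease, so $B = \sum_e B_e$ bounds the total cost of the covered clusters at all times.

The following estimate is due to Grunau et al.; we give the short proof.

\begin{lem}[Grunau et al.~\cite{gort}]
  \label{lem:covered}
  Under any selection rule, $\E[B] \leq 4^p \kappa\, k^{1-1/\kappa} \Delta$.
\end{lem}

\begin{proof}
  Fix $e$. Let $\rho_n = \nu_n(K_e)$ if step $n$ takes place and $K_e$ is uncovered before it, and let $\rho_n=0$ otherwise. The cluster is covered for the first time at most once, so \eqref{eq:forced} gives $\sum_n \E[\rho_n^\kappa] \leq 1$. By H\"older's inequality, $\sum_{n=1}^k \E[\rho_n] \leq k^{1-1/\kappa}$.

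  Now $B_e$ is at most the sum of $\cost(K_e,Z_{n-1}\cup\{z\})$ over all steps $n$ that begin with $K_e$ uncovered and all candidates $z \in K_e$ of those steps. By Lemma~\ref{lem:av},
  \begin{equation*}
    \E[B_e] \leq 4^p \kappa \cost(K_e,\{c_e\}) \sum_{n=1}^k \E[\rho_n]
    \textrm{.}
  \end{equation*}
  Sum over $e$.
\end{proof}

For the uncovered clusters we charge the cost to the steps that may have been wasted, following Dasgupta's version~\cite{dasgupta} of the analysis in \cite{av}. One point needs care. If a pool meets a covered cluster, the rule can inspect its other candidates and then decline them all, which the player of the game cannot do. We therefore never count such a step as a removal, even when it covers a new cluster.

\begin{thm}
  \label{thm:upper}
  Let $k \geq 2$ and $\kappa \geq 1$, and let $\Gamma$ be as in Theorem~\ref{thm:game-upper}. Under any selection rule,
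  \begin{equation*}
    \E[\cost(X,Z_k)]
    \leq 4^p \kappa\, k^{1-1/\kappa} \bigl( 1 + 4\kappa\,\Gamma\,(1+\ln k) \bigr) \, \OPT
    \textrm{.}
  \end{equation*}
\end{thm}

\begin{proof}
  Call a step \emph{pure} if all of its candidates lie in uncovered clusters, and \emph{spoiled} otherwise. The first step is pure. We keep a list of items, initially one for each cluster. A pure step deletes the item of the cluster that it covers, while a spoiled step deletes nothing. After the first step, the weight of an item is the current cost of its cluster if that cluster is uncovered, and zero otherwise. Weights never increase, and every uncovered cluster is on the list.

  From any time after the first step, the list determines a play of the removal game. To see this, reveal at each step first whether it is pure, and only then its candidates. Given the past and given that the step is pure, the clusters of the candidates are independent, with probabilities proportional to the weights. So each pure step supplies the second and third parts of a round. All decreases of weight since the previous draw make up the first part. If no further pure step occurs, we let the player lower every weight to zero and finish the game arbitrarily.

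  Before step $n \geq 2$, let $u_n$ be the number of items, let $U_n$ be their total weight, and let $V_n$ be the cost of the covered clusters. Then $u_n \geq k-n+1$ and $V_n \leq B$. Given the past, the step is spoiled with probability at most $\kappa V_n/(U_n+V_n)$. If $\chi_n$ indicates that step $n$ takes place and is spoiled, then
  \begin{equation}
    \label{eq:spoiled}
    \sum_{n=2}^k \E\left[ \chi_n \frac{U_n}{u_n} \right]
    \leq \sum_{n=2}^k \frac{\kappa\, \E[B]}{k-n+1}
    \leq \kappa (1+\ln k)\, \E[B]
    \textrm{.}
  \end{equation}

  Suppose step $n$ is the $a$th spoiled step. Consider the play that starts from the list as it stands before this step, and let $Y_a$ be its total weight on arrival at level $\min(u_n,2a)$. Given the past and given that step $n$ is spoiled, this level is fixed. So Theorem~\ref{thm:game-upper} bounds the conditional expectation of $Y_a$ by $2a\,\Gamma\, U_n/u_n$.

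  Let $U$ be the final cost of the uncovered clusters, and let $j$ be the number of spoiled steps. We claim that
  \begin{equation}
    \label{eq:charge}
    U \leq \sum_{a=1}^{j} \frac{2}{a} \, Y_a
    \textrm{.}
  \end{equation}
  This is clear if $U=0$. Otherwise all $k$ steps take place, and exactly $j \geq 1$ items are left. For $j/2 \leq a \leq j$, the level that defines $Y_a$ is at least $j$. It is therefore reached during the actual run, and $Y_a \geq U$. There are at least $j/2$ such indices $a$, each with $2/a \geq 2/j$, which proves the claim.

  Taking expectations in \eqref{eq:charge} and using \eqref{eq:spoiled}, we find
  \begin{equation*}
    \E[U] \leq 4\Gamma \sum_{n=2}^k \E\left[ \chi_n \frac{U_n}{u_n} \right]
    \leq 4\kappa\,\Gamma\,(1+\ln k)\,\E[B]
    \textrm{.}
  \end{equation*}
  Since $\cost(X,Z_k) \leq B+U$, it remains to apply Lemma~\ref{lem:covered} and take the infimum over $c_1,\ldots,c_k$.
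\end{proof}

\begin{cor}
  For fixed $p$ and $\kappa$, the worst approximation ratio is $O(k^{1-1/\kappa}(\log k)^\kappa)$. For fixed $p$, and uniformly over $\kappa \leq \ln k$, it is
  \begin{equation*}
    O\left( \kappa^4 \, k^{1-1/\kappa} \left(\frac{e \ln k}{\kappa}\right)^{\kappa} \right)
    \textrm{.}
  \end{equation*}
  In particular, it is at most $k^{1-1/\kappa+o(1)}$ whenever $\kappa = o(\log k)$.
\end{cor}

\begin{proof}
  Take $q=2$ for the first statement and $q = \lceil e^\kappa \rceil$ for the second. For the last, put $x = \kappa/\ln k$ and note that $(e/x)^\kappa = k^{x \ln(e/x)}$.
\end{proof}

\subsection{Lower bound}

Fix $\kappa \geq 2$. From now on $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Constants implied by $O(\cdot)$ also depend only on $\kappa$.

\subsubsection{Slowly graded weights}
\label{sec:graded}

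We construct a play in which the last item is far heavier than the initial mean. The difficulty is that a light item is seldom drawn once it is surrounded by heavy ones, and so threatens to be the last. The weights must be graded slowly enough for every light item to be caught in time.

For $j \geq 0$ put
\begin{equation*}
  n_j = 2^{j^2}
  \qquad\textrm{and}\qquad
  t_j = 2^{j(j+1)}
  \textrm{,}
\end{equation*}
so that $t_j = 2^j n_j$ and, for $j \geq 1$, $t_{j-1} = 2^{-j} n_j$. Define an increasing sequence by $b_0=1$ and
\begin{equation*}
  b_j = j^{2\kappa-2} + j^{2\kappa-5/2}
  \qquad (j \geq 1)
  \textrm{.}
\end{equation*}
Given $J \geq 1$, take the items $1,\ldots,m$, where $m=t_J$. \emph{Group} $0$ consists of items $1$ and $2$. For $1 \leq j \leq J$, group $j$ consists of the items $e \leq m$ with $n_j < e \leq n_{j+1}$. Each item of group $j$ has weight $1/b_j$. The player never lowers a weight, and always removes the candidate with the largest index.

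For $l \geq 1$, let \emph{block} $l$ consist of the levels $i$ with $t_{l-1} < i \leq t_l$. Then
\begin{equation*}
  \eta_l = \sum_{t_{l-1} < i \leq t_l} \frac{1}{i} = 2l\ln 2 + O(1)
  \textrm{.}
\end{equation*}
All weights are at most one, and at most $n_{l-1}$ of them exceed $1/b_{l-1}$. So at any level $i$ in block $l$, whichever items remain,
\begin{equation}
  \label{eq:mass}
  M_i \leq n_{l-1} + \frac{i}{b_{l-1}}
  \leq i \left( 2^{1-l} + \frac{1}{b_{l-1}} \right)
  \leq \left(1+\frac{C}{l}\right) \frac{i}{b_l}
  \textrm{.}
\end{equation}
In particular, in every outcome of the play,
\begin{equation}
  \label{eq:sums}
  \frac{M_m}{m} \leq C J^{2-2\kappa}
  \qquad\textrm{and}\qquad
  \sum_{i=1}^m \frac{1}{M_i} \geq c \sum_{l=1}^J b_l \eta_l \geq c J^{2\kappa}
  \textrm{.}
\end{equation}

\begin{thm}
  \label{thm:game-lower}
  For every $J$, with probability at least $1/2$, the last item of this play has weight at least $c$.
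\end{thm}

\begin{proof}
  Call a level $i$ in block $l$ \emph{clean} if at most $i/l$ of the remaining items belong to groups beyond $l$. These are the lightest items, so at a clean level they hold at most a fraction $1/l$ of the weight. At a clean level with $l \geq 2$ we also have $M_i \geq i/(2b_l)$. Let $I_i$ indicate that all the levels $i+1,\ldots,m$ are clean. Thus $I_m=1$, $I_{i-1} \leq I_i$, and $I_{i-1}$ is known at level $i$.

  Let $N_j(i)$ be the number of items of group $j$ at level $i$. We will show that there is a constant $j_0$ such that, for $j_0 \leq j \leq J$,
  \begin{equation}
    \label{eq:goal}
    \Pr\bigl[\, I_i N_j(i) > 2^{-j/2}\, i \textrm{ for some } 1 \leq i \leq t_{j-1} \,\bigr]
    \leq C\, 2^{-j/2}
    \textrm{.}
  \end{equation}
  Fix such a $j$. Call the items of groups $0,\ldots,j-1$ \emph{heavy}, and let $F(i)$ be their number at level $i$, so that $F(m)=n_j$. We follow the play before, during and after block $j$.

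  \medskip\noindent
  \emph{Before block $j$.}
  A heavy item is removed only if every candidate is heavy. Since weights are at most one and $\kappa \geq 2$, this has probability at most $(F(i)/M_i)^2$ at level $i$. When it happens, $1/(F+1)$ increases by at most $1/F(i)^2$. At a clean level $i$ in block $l>j$, the expected increase is therefore at most $M_i^{-2} \leq 4b_l^2/i^2$. Summing over these levels gives, for $j_0$ large,
  \begin{equation}
    \label{eq:before}
    \E\left[ \frac{I_{t_j}}{F(t_j)+1} \right]
    \leq \frac{1}{n_j} + \sum_{l>j} \frac{4b_l^2}{t_{l-1}}
    \leq \frac{1}{n_j} + \frac{C b_j^2}{2^j n_j}
    \leq \frac{2}{n_j}
    \textrm{.}
  \end{equation}

  \medskip\noindent
  \emph{During block $j$.}
  Put
  \begin{equation*}
    \beta = \frac{b_j}{b_{j-1}} = 1+O(1/j), \qquad
    H(i) = F(i) + b_j n_{j-1}, \qquad
    Q(i) = \frac{N_j(i)}{H(i)+1}
    \textrm{.}
  \end{equation*}
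  We may assume that $1 \leq \beta \leq 2$. By \eqref{eq:before}, $\E[I_{t_j} Q(t_j)] \leq 2t_j/n_j = 2^{j+1}$.

  Consider a clean level $i$ in block $j$, and write $N$, $H$, $Q$ for the current values. If some candidate belongs to a group beyond $j$, then $Q$ does not change. With probability at least $1-\kappa/j$ there is no such candidate; condition on this event. The heavy items have total weight at most $F(i)/b_{j-1} + n_{j-1} \leq \beta H/b_j$. So a heavy item is removed with some probability
  \begin{equation*}
    \pi \leq \left( \frac{\beta H}{N+\beta H} \right)^2
    \textrm{,}
  \end{equation*}
  and otherwise an item of group $j$ is removed. The expected change of $Q$ is increasing in $\pi$, and satisfies
  \begin{equation*}
    \frac{\pi N/H - (1-\pi)}{H+1}
    \leq -Q\, \frac{N + \beta(2-\beta) H}{(N+\beta H)^2}
    \leq -Q\, \frac{2-\beta}{\beta\,(N+H)}
    \textrm{.}
  \end{equation*}
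  The last inequality uses $\beta(2-\beta) \leq 1 \leq \beta$. Moreover $N+H \leq i + b_j n_{j-1} \leq (1+C/j)\,i$. Removing the conditioning, we conclude that at a clean level the conditional expectation of $Q(i-1)$ is at most
  \begin{equation*}
    Q(i) \left( 1 - \frac{1-C/j}{i} \right)
    \textrm{.}
  \end{equation*}
  Over the whole block, these factors multiply to at most $\exp(-(1-C/j)\eta_j) = O(4^{-j})$. Since $H(t_{j-1})+1 \leq C t_{j-1}$, it follows that
  \begin{equation}
    \label{eq:during}
    \E\bigl[ I_{t_{j-1}} N_j(t_{j-1}) \bigr] \leq C\, 2^{-j}\, t_{j-1}
    \textrm{.}
  \end{equation}

  \medskip\noindent
  \emph{After block $j$.}
  Consider a clean level $i$ in a block $l<j$. An item of group $j$ is removed whenever one candidate lies in that group and all the others lie in groups $0,\ldots,l$. By \eqref{eq:mass}, this has probability at least
  \begin{equation*}
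    \kappa\, \frac{N_j(i)}{b_j M_i} \left(1-\frac{1}{l}\right)^{\kappa-1}
    \geq \frac{\sigma_l}{b_j\, i} \, N_j(i),
    \qquad\textrm{where }
    \sigma_l = \kappa\, b_l \max\left(0,\, 1-\frac{C_1}{l}\right)
  \end{equation*}
  and $C_1$ is a suitable constant. Put $\lambda_i = \sigma_l/(b_j i)$ for $i$ in block $l$, and
  \begin{equation*}
    \Lambda(i) = \sum_{i < v \leq t_{j-1}} \lambda_v
    \textrm{.}
  \end{equation*}
  Since $(1-\lambda)e^{\lambda} \leq 1$, the sequence $I_i N_j(i) e^{\Lambda(i)}$ is a nonnegative supermartingale as $i$ decreases from $t_{j-1}$ to $1$.

  We claim that, for $j_0$ large and all $1 \leq i \leq t_{j-1}$,
  \begin{equation}
    \label{eq:surplus}
    \sum_{i < v \leq t_{j-1}} \left( \lambda_v - \frac{1}{v} \right) \geq 0
    \textrm{.}
  \end{equation}
  The sequence $\sigma_l$ is nondecreasing. So, as $v$ decreases, all nonnegative terms come before all negative ones, and it suffices to check $i=1$. For that case we compare
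  \begin{align*}
    \sum_{l=1}^{j-1} \sigma_l \eta_l
    &= \left( j^{2\kappa} + \frac{4\kappa}{4\kappa-1}\, j^{2\kappa-1/2} \right) \ln 2 + O(j^{2\kappa-1}),\\
    b_j \sum_{l=1}^{j-1} \eta_l
    &= \left( j^{2\kappa} + j^{2\kappa-1/2} \right) \ln 2 + O(j^{2\kappa-1})
    \textrm{.}
  \end{align*}
  The first is the larger when $j$ is large, which proves \eqref{eq:surplus}.

  It follows that $\Lambda(i) \geq \ln(t_{j-1}/i) - 1$. On the event in \eqref{eq:goal}, the supermartingale therefore exceeds $2^{-j/2} t_{j-1}/e$ at some level. The maximal inequality and \eqref{eq:during} now give \eqref{eq:goal}.

  \medskip\noindent
  \emph{All groups together.}
  Choose a constant $l_0 \geq j_0$ such that the bounds \eqref{eq:goal} for $j>l_0$ sum to at most $1/2$, and such that $\sum_{j>l} 2^{-j/2} \leq 1/l$ for all $l \geq l_0$. If $J \leq l_0$, every weight is at least $1/b_{l_0}$ and there is nothing to prove. Otherwise, with probability at least $1/2$, none of the events in \eqref{eq:goal} with $j>l_0$ occurs. Suppose this is so.

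  Then every level $i \geq t_{l_0}$ is clean, by downward induction. Indeed, if $i$ is in block $l \geq l_0$ and $I_i=1$, then $i \leq t_{j-1}$ for each $j>l$, whence
  \begin{equation*}
    \sum_{j>l} N_j(i) \leq i \sum_{j>l} 2^{-j/2} \leq \frac{i}{l}
    \textrm{.}
  \end{equation*}
  Consequently $N_j(t_{l_0}) \leq 2^{-j/2} t_{l_0}$ for every $j>l_0$. This is less than one when $j > l_1 = 2l_0(l_0+1)$. So every item left at level $t_{l_0}$, and in particular the last item, has weight at least $1/b_{l_1}$.
\end{proof}

\begin{cor}
  For fixed $\kappa \geq 2$, the largest factor by which a player can raise the expected mean weight, between a level $m \leq k$ and a prescribed lower level, is $\Theta((\log k)^{\kappa-1})$.
\end{cor}

\begin{proof}
  The upper bound is Theorem~\ref{thm:game-upper} with $q=2$. For the lower bound take the largest $J$ with $t_J \leq k$, so that $J^2 \geq c \ln k$, and combine Theorem~\ref{thm:game-lower} with \eqref{eq:sums}.
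\end{proof}

\begin{rem}
  The exponent $2\kappa-2$ in $b_j$ is the one for which the leading terms in the proof of \eqref{eq:surplus} cancel. The second term of $b_j$ settles the comparison in our favor while changing each weight by a factor of at most two. This is why the two bounds agree up to a constant.
\end{rem}

\subsubsection{A Euclidean instance}

The instance will have $k+1$ points, so exactly one is left unsampled. Two of the points, $x$ and $y$, form a close pair in which $y$ has much the smaller mass, and leaving out $y$ is cheap. The ranking first contrives to sample $y$ before $x$, which loses a factor of order $k^{1-1/\kappa}$. It then samples $x$ in place of the last item of the play in \S\ref{sec:graded}, which loses a further factor of order $(\log k)^\kappa$.

\begin{thm}
  \label{thm:lower}
  Let $\kappa \geq 2$ and $p \geq 1$. For every $k \geq 12$ there are a measure $\mu$ on $k+1$ points of a Euclidean space and a fixed ranking such that, with probability at least $c$,
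  \begin{equation*}
    \cost(X,Z_k) \geq c\, k^{1-1/\kappa} (\ln k)^\kappa \, \OPT > 0
    \textrm{.}
  \end{equation*}
\end{thm}

\begin{proof}
  Let $J$ be the largest integer with $t_J \leq k/2$, and put
  \begin{equation*}
    m = t_J, \qquad D = k-m-2, \qquad
    \rho = \tfrac{1}{2} D^{1-1/\kappa}, \qquad \gamma = J^{-2\kappa}
    \textrm{.}
  \end{equation*}
  Then $J^2 \geq c\ln k$ and $D \geq k/3$. Rescaling $\mu$ affects neither the process nor the ratio of costs, so we give unnormalized masses. Let $R$ be large, and let $W$ be large compared with all the other masses. The points are:
  \begin{enumerate}
  \item the origin, of mass $W$;
  \item $m$ \emph{items}, whose masses are the weights of \S\ref{sec:graded};
  \item $D$ \emph{decoys}, each of mass $R^p\gamma/\rho$;
  \item a point $x$ of mass $\gamma$ and a point $y$ of mass $\gamma/\rho$.
  \end{enumerate}
  The items and decoys are mutually orthogonal unit vectors. The points $x$ and $y$ lie in a plane orthogonal to all of these, at distance $R$ from the origin and at distance $1$ from each other. The ranking, from most preferred to least, is: $y$; the decoys; $x$; the items in decreasing order of index; the origin. Taking every point except $y$ as a center shows that
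  \begin{equation}
    \label{eq:opt}
    0 < \OPT \leq \gamma/\rho
    \textrm{.}
  \end{equation}

  As $W \to \infty$, the first sample is the origin with probability tending to one. Suppose it is. Then $y$ and each decoy have cost $R^p\gamma/\rho$, the point $x$ has $\rho$ times that cost, and each item has cost equal to its weight. By orthogonality, sampling a point changes the cost of no other point, except within the pair $x,y$. Once $y$ is sampled, the cost of $x$ is at most $\gamma$.

  \medskip\noindent
  \emph{First stage.}
  We compute probabilities in the limit $R \to \infty$, with $k$ fixed. As long as a decoy is unsampled, points of bounded cost then do not appear as candidates. Consider the $\lceil D/2 \rceil$ steps that follow the first. Before each of them at least $D/2$ decoys are unsampled. If $x$ and $y$ are both unsampled, then $y$ is taken whenever it is a candidate, which has probability at least
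  \begin{equation*}
    \frac{1}{D+1+\rho} \geq \frac{1}{2D}
    \textrm{.}
  \end{equation*}
  By contrast, $x$ is taken only if every candidate equals $x$, which has probability at most $(2\rho/D)^\kappa = 1/D$. So one of the two is taken during these steps with probability at least $1-e^{-1/4}$, and at each step $y$ accounts for at least a third of the chance of being the first. Thus $y$ is taken during these steps, and before $x$, with probability at least $(1-e^{-1/4})/3 > 1/14$. The remaining decoys are taken next.

  Fix $R$, and then $W$, large enough. With probability at least $1/15$, the first $D+2 = k-m$ samples are the origin, $y$ and the decoys. Condition on this event.

  \medskip\noindent
  \emph{Second stage.}
  There remain $m$ steps and $m+1$ points: the items, and $x$, whose cost is now $\gamma$. Run the process for one extra step, so that all of them are sampled in some order. The point that comes last is the one missing from $Z_k$.

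  While $x$ and $i$ items are unsampled, $x$ is absent from the pool with probability $(M_i/(M_i+\gamma))^\kappa$, where $M_i$ is the total weight of those items. In that case the step is a round of the play of \S\ref{sec:graded}. Otherwise $x$ is taken, the items are unchanged, and the following step is such a round. The next item therefore has the same law in either case. It follows that the order of the items is distributed as in that play, and that, conditionally on this order, $x$ comes last with probability
  \begin{equation*}
    \prod_{i=1}^m \left( 1+\frac{\gamma}{M_i} \right)^{-\kappa}
    \leq \left( 1 + \gamma \sum_{i=1}^m \frac{1}{M_i} \right)^{-1}
    \leq \frac{1}{1+c}
    \textrm{,}
  \end{equation*}
  by \eqref{eq:sums}. Together with Theorem~\ref{thm:game-lower}, this shows that with probability at least $c$ the missing point is an item of weight at least $c$. Its distance from $Z_k$ is one. By \eqref{eq:opt}, on this event
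  \begin{equation*}
    \frac{\cost(X,Z_k)}{\OPT} \geq \frac{c\rho}{\gamma}
    \geq c\, D^{1-1/\kappa} J^{2\kappa}
    \geq c\, k^{1-1/\kappa} (\ln k)^\kappa
    \textrm{.} \qedhere
  \end{equation*}
\end{proof}

\begin{rem}
  \label{rem:unweighted}
  The masses are only a convenience. Under a fixed ranking, the probability of each sequence of samples is continuous in the masses, so we may take them rational and represent them by repeated points. The copies of each point may then be moved slightly apart, keeping their rank. Because there are $k+1$ original points, the total cost stays bounded away from zero during all $k$ steps. The chance of drawing a second copy of a sampled point thus tends to zero with the displacement, and the other probabilities and costs converge. So Theorem~\ref{thm:lower} also holds, with smaller constants, for the uniform measure on a larger finite set of distinct points.
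\end{rem}

\begin{cor}
  For every fixed $\kappa \geq 1$, the worst approximation ratio of $k$-means++ seeding with $\kappa$ candidates is $\Theta(k^{1-1/\kappa}(\log k)^\kappa)$. It has the same order when only fixed rankings are allowed.
\end{cor}

\begin{proof}
  The upper bound follows from Theorem~\ref{thm:upper}. The lower bound follows from Theorem~\ref{thm:lower} and Remark~\ref{rem:unweighted} when $\kappa \geq 2$, and is proved in \cite{av} when $\kappa=1$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have determined, for each fixed pool size and up to a constant factor, how much an arbitrary heuristic can cost $k$-means++ seeding. The ratio is a product of three terms. A heuristic can hold a cluster open while about $k^{1-1/\kappa}$ candidates are drawn from it; spoiled steps contribute the familiar factor $\log k$; and the mean cost of the uncovered clusters can be driven up by $(\log k)^{\kappa-1}$. A single fixed ranking incurs all three losses at once.

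Three questions are left open.
\begin{enumerate}
\item Our bounds match only up to constants that depend on $\kappa$. What is the ratio when $\kappa$ is proportional to $\log k$? In that range the factor $\Gamma$ of Theorem~\ref{thm:game-upper} is itself a power of $k$.
\item The instance of Theorem~\ref{thm:lower} has dimension $k$. Can the same ratio be attained in a fixed dimension?
\item The greedy heuristic has a ratio polynomial in $\kappa$ and $\log k$ \cite{gort}, while a fixed ranking can be as bad as any rule. Is there a simple condition on a heuristic that decides whether its ratio is polylogarithmic in $k$?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{av}
D.~Arthur and S.~Vassilvitskii.
$k$-means++: the advantages of careful seeding.
In \emph{Proc.\ ACM-SIAM Symposium on Discrete Algorithms (SODA)}, pages 1027--1035, 2007.

\bibitem{bers}
A.~Bhattacharya, J.~Eube, H.~R\"oglin, and M.~Schmidt.
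Noisy, greedy and not so greedy $k$-means++.
In \emph{Proc.\ European Symposium on Algorithms (ESA)}, 2020.

\bibitem{dasgupta}
S.~Dasgupta.
Algorithms for $k$-means clustering.
Lecture notes, University of California, San Diego, 2013.

\bibitem{gor}
C.~Grunau, A.~A. \"Oz\"udo\u{g}ru, and V.~Rozho\v{n}.
Noisy $k$-means++ revisited.
In \emph{Proc.\ European Symposium on Algorithms (ESA)}, 2023.

\bibitem{gort}
C.~Grunau, A.~A. \"Oz\"udo\u{g}ru, V.~Rozho\v{n}, and J.~T\v{e}tek.
A nearly tight analysis of greedy $k$-means++.
In \emph{Proc.\ ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2023.

\bibitem{jal}
S.~N. Joseph, S.~O. Abu Bakr, and G.~Lugo.
Convergence of nearest neighbor pattern classification with selective sampling.
arXiv:1309.1761, 2013.

\bibitem{mrs}
K.~Makarychev, A.~Reddy, and L.~Shan.
Improved guarantees for $k$-means++ and $k$-means++ parallel.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

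\bibitem{pp}
G.~Pledger and F.~Proschan.
Comparisons of order statistics and of spacings from heterogeneous distributions.
In \emph{Optimizing Methods in Statistics}, pages 89--113. Academic Press, 1971.

\end{thebibliography}

\end{document}
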